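\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\xl}{\underline{x}}
\newcommand{\xu}{\overline{x}}
\newcommand{\tn}{\theta^U}
\newcommand{\ts}{\hat{\theta}^U}

\title{\textbf{Anticipating Gaming as a Random Shift: A Short Proof and a Correction in Strategic Classification}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
People who face an algorithmic decision rule can manipulate their scores or improve their qualifications. Alhanouti and Naghizadeh model both actions as random score boosts. Their main result says that a firm which anticipates these responses sets a higher threshold, and thereby gets less manipulation from unqualified agents, more manipulation from qualified agents, and more improvement from both. This result is false as stated: we give an instance that meets its hypotheses and violates each of its four parts. We give a short, self-contained proof of a corrected statement. Manipulation acts on the firm as a random shift of its threshold, and each behavioral comparison reduces to deciding which of two intervals of equal length is closer to a mean. The correction uses three new inequalities in place of two of the original ones, and allows one degenerate case of equality. Examples show that none of the three can be omitted.
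\end{abstract}

\section{Introduction}\label{sec:intro}

Lenders, schools and employers often decide by comparing a score with a cutoff. Applicants who know the cutoff respond to it. Some raise the score alone, for instance by cheating on a test (\emph{manipulation}). Others raise the score by becoming qualified, for instance by studying (\emph{improvement}). A firm that foresees these responses will choose a different cutoff from one that does not.

\citet{AN25}, henceforth AN, compare these two firms when each action has a fixed cost and a random effect on the score. Their main result (Proposition~8, in their Section~6) orders the two optimal thresholds and the amounts of manipulation and improvement that they induce. Their argument computes the post-strategic distributions and differentiates the firm's utility over moving limits of integration. It then follows the sign of a derivative with up to nine terms across successive ranges of the threshold, and locates the peak of each behavioral quantity.

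This paper replaces that argument with two observations. First, an agent passes without improving exactly when its score is at least $\theta-K$, where $\theta$ is the threshold and the law of $K$ does not depend on $\theta$. This gives explicit bounds on the strategic threshold (Lemma~\ref{lem:bounds}). Second, each behavioral quantity is the average mass of an interval that slides with $\theta$. Comparing two thresholds then amounts to adding two midpoints. We do not need to solve a first-order condition, prove uniqueness of the optimum, or locate any of those peaks.

We do not prove AN's proposition as printed, because \emph{it is false}. In our first example the two labels are equally common, gains and losses are equal, scores are triangular and boosts are uniform. AN's hypotheses hold, yet the strategic firm chooses the \emph{lower} threshold (Proposition~\ref{prop:examples}).

What we prove is Proposition~\ref{prop:main}, for the single-peaked densities that AN's proof presupposes. When no agent improves, two of AN's three claims hold with no new condition, and the third needs one. When agents do improve, all four claims hold under three new conditions, except that qualified improvement may be zero at both thresholds. The new conditions follow from AN's hypotheses when the boosts have small spread (Corollary~\ref{cor:spread}).

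\section{Related Work}\label{sec:related}

Comparisons of strategic and non-strategic thresholds have been made in two kinds of models. In the first, which goes back to \citet{HMPW16}, agents only manipulate. \citet{MMDH19} show that anticipation weakly raises the threshold when manipulation is deterministic, and \citet{ZKJNL22} study its interaction with fairness constraints. In the second kind, agents can also improve, and the answer depends on the model. \citet{S26} find that the threshold weakly rises. \citet[Theorem~4.1]{XZKZ24} show, for agents who imitate qualified ones, that it can fall.

Our work is closest to AN, from whom we take the model, the response types and the four comparisons. They observe a falling threshold in experiments that lie outside their hypotheses; we show that it also occurs within them. We know of no other proof or correction of their proposition.

Both of our tools have precedents. That deterministic manipulation shifts the decision boundary is a standard idea \citep{HMPW16,MMDH19,S26}, which we apply to each realization of a capped boost. Lemma~\ref{lem:window} is the one-dimensional case of the inequality of \citet{A55}, and we include its proof.

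\section{Problem Setting and Preliminaries}\label{sec:model}

The result concerns a firm with no fairness constraint, which treats each demographic group separately. We therefore fix one group and omit AN's group index.

\subsection{The agents}

An agent has a label $y\in\{0,1\}$ and is qualified ($y=1$) with probability $\alpha\in(0,1)$. Given $y$, its score $x\geq0$ has density $G^y$, CDF $F^y$ and mean $\mu^y$. We write $P^y[u,v]$ for the mass that $G^y$ gives to $[u,v]$.

\begin{assumption}\label{as:features}
Each $G^y$ has support $[\xl^y,\xu^y]$, is continuous there, is symmetric about $\mu^y$, and strictly decreases on $[\mu^y,\xu^y]$. Moreover $\mu^0<\xl^1<\xu^0<\mu^1$, and $G^1/G^0$ strictly increases on $(\xl^1,\xu^0)$.
\end{assumption}

These are AN's Assumptions~1 and~3, with two points made explicit. With bounded supports, the likelihood ratio can be strictly increasing only on the overlap. Also, AN state only symmetry, but their proof uses single-peakedness. Some such condition is needed, since the amount of manipulation does not change while the threshold moves through a region where the density is flat.

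\subsection{Agents' strategic actions}

The firm announces a threshold $\theta$ and accepts final scores of at least $\theta$. An agent may do nothing, manipulate at cost $C_M$, or improve at cost $C_I$. Manipulation adds a boost $B_M$ to the score and keeps the label. Improvement adds a boost $B_I^y$ and makes the label $1$. Given the label, boosts are independent of the score. They are nonnegative and have densities, and their CDFs $\T_M$ and $\T_I^y$ are invertible on their supports, which are bounded intervals.

\begin{assumption}\label{as:boosts}
The costs satisfy $0\leq C_M\leq C_I<1$, the law of $B_M$ does not depend on the label, and $\T_M\geq\T_I^0\geq\T_I^1$.
\end{assumption}

These are AN's Assumptions~2 and~4. Both of our assumptions are in force throughout.

\subsection{The utilities}

An agent with $x\geq\theta$ does nothing. An agent with gap $g=\theta-x>0$ chooses the largest of the payoffs
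\[
0,\qquad 1-\T_M(g)-C_M,\qquad 1-\T_I^y(g)-C_I .
\]
The firm gains $u_+>0$ from an accepted agent whose final label is $1$, and loses $u_->0$ on any other accepted agent. A \emph{non-strategic} firm ignores the responses and maximizes
\[
U(\theta)=u_+\alpha\,(1-F^1(\theta))-u_-(1-\alpha)(1-F^0(\theta)).
\]
A \emph{strategic} firm maximizes its expected payoff $\hat U(\theta)$ after the agents respond. The maximizers are denoted $\tn$ and $\ts$. AN treat $\ts$ as unique; if it is not, we take the smallest maximizer.

\section{Agents' Strategic Behavior}\label{sec:agents}

An agent's payoffs depend on $x$ and $\theta$ only through the gap, so we describe AN's response types in terms of gaps.

\begin{definition}\label{def:types}
Let $b$ and $\beta$ be the minimum values of $B_M$ and $B_I^0$, respectively, and put
\[
r=\T_M^{-1}(C_I-C_M),\qquad m=\T_M^{-1}(1-C_M),\qquad \iota^y=(\T_I^y)^{-1}(1-C_I).
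\]
\begin{itemize}
\item In a \textbf{Type 1} response, agents manipulate if $0<g\leq r$ and improve if $r<g\leq\iota^y$.
\item In a \textbf{Type 3} response, agents manipulate if $0<g\leq m$ and never improve.
\end{itemize}
All other agents do nothing. The \textbf{manipulation reach} $\rho$ is $r$ in Type~1 and $m$ in Type~3.
\end{definition}

As in AN's proposition, we suppose that both labels respond with the same one of these two types.\footnote{AN also list a variant of Type~1 with a different switching point between the two actions. It adds nothing when $r<\beta$, which their hypotheses imply. Improvement then pays $1-C_I$ at every gap up to $\beta$, so it overtakes manipulation at $g=r$.} We take $\rho>0$, since otherwise nobody manipulates. Note that $b\leq\rho\leq m$.

Let $\Psi^y(\theta)$ be the probability that an agent with initial label $y$ manipulates and is accepted. Let $\Phi^y(\theta)$ be the probability that it improves and is accepted. These are the quantities that AN compare. Define the \emph{capped boosts}
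\[
K=\min\{B_M,\rho\},\qquad
J^y=\begin{cases}\min\{B_I^y,\iota^y\}&\text{in Type 1,}\\ \rho&\text{in Type 3.}\end{cases}
\]
Almost surely $b\leq K\leq\rho$ and $K>0$, and $K$ falls in every neighborhood of $b$ with positive probability. In Type~1, $\beta<J^y\leq\iota^y$ almost surely. All expectations below are over the capped boosts.

\begin{lemma}\label{lem:shift}
For every $\theta$,
\begin{gather}
\Psi^y(\theta)=\E\,P^y[\theta-K,\theta],\qquad
\Phi^y(\theta)=\E\,P^y[\theta-J^y,\theta-\rho],\label{eq:windows}\\
\hat U(\theta)=\E\,U(\theta-K)+u_+\alpha\,\Phi^1(\theta)+u_+(1-\alpha)\,\Phi^0(\theta).\label{eq:shift}
\end{gather}
A qualified agent is rejected with probability $R(\theta)=\E\big(P^1[\theta-\rho,\theta-K]+F^1(\theta-J^1)\big)$, and
\begin{equation}\label{eq:labels}
\hat U(\theta)=u_+\alpha\,(1-R(\theta))+(1-\alpha)\big(u_+\Phi^0(\theta)-u_-\E\,P^0[\theta-K,\infty)\big).
\end{equation}
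\end{lemma}

We call the intervals in these formulas \emph{windows}. Once the boosts are fixed, a change of threshold translates each window. The next lemma says whether the window gains or loses mass.

\begin{lemma}\label{lem:window}
Translate a window of positive length to the right, and let $S$ be the sum of its old and new midpoints. Its $P^y$-mass weakly increases if $S\leq2\mu^y$, and weakly decreases if $S\geq2\mu^y$. If $S\neq2\mu^y$, the change is strict unless both masses are $0$ or both are $1$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:agents}.

\section{The Firm's Optimal Policy}\label{sec:firm}

We first record the shape of the non-strategic utility. Here $U'$ is the right derivative.

\begin{lemma}\label{lem:nonstrategic}
The maximizer $\tn$ is unique and lies in $[\xl^1,\xu^0]$. The function $U$ is nondecreasing up to $\tn$ and nonincreasing after it, and $U'>0$ on $(\xl^0,\tn)$.
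\end{lemma}

For the strategic firm, a lower and an upper bound will be enough. Let $\sigma=\mu^0+(\rho+\beta)/2$ in Type~1 and $\sigma=+\infty$ in Type~3, and put
\[
t_-=\min\{\tn+b,\ \sigma\},\qquad t_+=\xu^0+\rho .
\]

\begin{lemma}\label{lem:bounds}
In Type~1, assume that $t_+<\mu^0+\beta$.
\begin{itemize}
\item[(a)] $\hat U(\theta)<\hat U(t_-)$ for all $\theta<t_-$. If $\tn<\sigma$, then every maximizer of $\hat U$ exceeds $\tn$.
\item[(b)] In Type~1, assume also that $\iota^1+\rho\leq2(\mu^1-\xu^0+b)$. Then, in either type, $\hat U(\theta)\leq\hat U(t_+)$ for all $\theta\geq t_+$.
\end{itemize}
\end{lemma}

The proofs are in Appendix~\ref{app:firm}. Intuitively, below $t_-$ every term of \eqref{eq:shift} favors a higher threshold. At $t_+$, no unqualified agent can pass without improving, so there is no harmful gaming left to deter.

\section{Effects of Anticipating Strategic Behavior}\label{sec:effects}

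In our notation, the hypotheses of AN's proposition are
\begin{align*}
&\text{(H1)}\ \ \xl^1\geq\mu^0+b, &&\text{(H2)}\ \ \xu^0-\xl^0<\iota^0-r, &&\text{(H3)}\ \ \xl^1-\xl^0>m,\\
&\text{(H4)}\ \ \xu^0+r<\mu^0+\beta<\mu^1, &&\text{(H5)}\ \ \xu^0+m<\mu^1+b.
\end{align*}
From these, AN assert (i)--(iv) below, with every inequality strict.\footnote{AN write the right side of (H2) as the length of the unqualified agents' improvement region. Together, (H2) and (H3) give $\iota^0>m$, which rules out Type~3. We therefore read the Type~3 claims as made under (H1), (H3) and (H5), the hypotheses that AN's proof uses for that type.} The corrected statement uses the following conditions:
\[
\text{(A)}\ \ \tn\geq\mu^0+\frac{\rho-b}{2},\qquad
\text{(B)}\ \ \tn\leq\xl^0+\beta,\qquad
\text{(C)}\ \ \iota^1+\rho\leq2(\mu^1-\xu^0+b).
\]
None of them involves the strategic threshold. By Lemma~\ref{lem:nonstrategic}, (A) holds for all $\alpha$ and $u_\pm$ if $\xl^1\geq\mu^0+(\rho-b)/2$, and (B) does so if $\xu^0-\xl^0\leq\beta$.

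\begin{proposition}\label{prop:main}
Suppose either that the response is of Type~3 and (H5) holds, or that it is of Type~1 and (H4), (B) and (C) hold. Then:
\begin{itemize}
\item[(i)] The threshold rises: $\tn<\ts$.
\item[(ii)] If (A) holds, unqualified manipulation falls: $\Psi^0(\tn)>\Psi^0(\ts)$.
\item[(iii)] Qualified manipulation rises: $\Psi^1(\tn)<\Psi^1(\ts)$.
\item[(iv)] In Type~1, improvement rises for each label $y$: $\Phi^y(\tn)<\Phi^y(\ts)$, unless $\ts\leq\xl^y+\rho$, in which case both sides are zero. Under (H3), this exception cannot occur for $y=0$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:effects}. Each new condition has a simple meaning. Condition (A) keeps the manipulation windows far enough to the right that raising the threshold moves them away from the bulk of the unqualified agents. Condition (B) says that improvement cannot fail at the non-strategic threshold. Condition (C) makes it unprofitable to set a very high threshold in order to push the qualified agents into improving.

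Hypotheses (H1) and (H2) are not used. They do, however, help to supply the new conditions when the boosts are not too dispersed.

\begin{corollary}\label{cor:spread}
Assume AN's hypotheses for the given type. If $\rho\leq3b$ and, in Type~1, $\iota^1\leq\beta+b$, then (A) holds, and so do (B) and (C) in Type~1. Hence all conclusions of Proposition~\ref{prop:main} hold for every $\alpha$ and $u_\pm$.
\end{corollary}

\section{Numerical Examples}\label{sec:examples}

We now show that a correction is unavoidable. The examples are checked by hand, and do not depend on which maximizer of $\hat U$ is chosen.

\paragraph{Setup.} Let $u_+=1$, and take the triangular densities
\[
G^0(x)=\frac{(20-|x-100|)_+}{400},\qquad G^1(x)=\frac{(80-|x-183|)_+}{6400},
\]
with supports $[80,120]$ and $[103,263]$. They are continuous on $\mathbb{R}$, and their ratio increases from $0$ to $\infty$ on the overlap. Thus Assumption~\ref{as:features} holds and $103<\tn<120$. Table~\ref{tab:examples} gives the other parameters.

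\begin{table}[ht]
\centering\small
\setlength{\tabcolsep}{4pt}
\caption{The three examples. Each boost is uniform on the interval shown.}\label{tab:examples}
\begin{tabular}{c|ccccccc|ccccc}
\toprule
Example & $B_M$ & $B_I^0$ & $B_I^1$ & $C_M$ & $C_I$ & $\alpha$ & $u_-$ & $r$ & $m$ & $\iota^0$ & $\iota^1$ & Fails\\
\midrule
1 & $[0.5,5.5]$ & $[22,47]$ & $[22,47]$ & $0.1$ & $0.2$ & $1/2$ & $1$ & $1$ & $5$ & $42$ & $42$ & (B)\\
2 & $[1,41]$ & $[60,70]$ & $[60,70]$ & $0.5$ & $0.9$ & $1-10^{-5}$ & $1$ & $17$ & $21$ & $61$ & $61$ & (A)\\
3 & $[1,11]$ & $[50,60]$ & $[166,176]$ & $0.1$ & $0.6$ & $1-10^{-5}$ & $10$ & $6$ & $10$ & $54$ & $170$ & (C)\\
\bottomrule
\end{tabular}
\end{table}

\begin{proposition}\label{prop:examples}
Each example is of Type~1 and satisfies Assumptions~\ref{as:features} and~\ref{as:boosts}, all of (H1)--(H5), and two of (A), (B), (C).
\begin{enumerate}
\item In Example~1, $\ts<\tn$. The inequalities in (ii), in (iii), and in (iv) for $y=1$ are also strictly reversed.
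\item In Example~2, (ii) is strictly reversed, and $\Phi^1(\tn)=\Phi^1(\ts)=0$. If $B_I^0$ and $B_I^1$ are instead given the law of $B_M$, then the response is of Type~3, (H1), (H3) and (H5) hold, and (ii) is again strictly reversed.
\item In Example~3, $\ts=269$. The inequalities in (iii) and in (iv) for $y=0$ are strictly reversed.
\end{enumerate}
\end{proposition}

The calculations are in Appendix~\ref{app:examples}.

\paragraph{Where the original argument breaks.} AN's proof places the peak of $\Phi^0$ at or above $\xu^0+r$. In Example~1, $\Phi^0$ is already falling before that point, because a higher threshold loses more successful improvers than it creates. The proof also places the peak of $\Psi^0$ at or below $\mu^0+b$, which Example~2 contradicts. Finally, it bounds $\ts$ by $\xu^0+r$, which Example~3 contradicts.

\section{Conclusion and Future Work}\label{sec:conclusion}

Viewing manipulation as a random shift reduces the comparison of the two firms to two bounds on the strategic threshold and one fact about sliding intervals. AN's conclusions hold in the form given in Proposition~\ref{prop:main}, but not under their hypotheses alone. None of our three conditions can be deleted, although we do not claim that they are necessary in every instance. We have not examined AN's corollary on fairness interventions. It is derived from the proof of their proposition, and it would be worth revisiting with the same tools.

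\appendix
\section{Supplementary Material}

\subsection{Proofs for Section~\ref{sec:agents}}\label{app:agents}

\subsubsection{Proof of Lemma~\ref{lem:shift}}
An agent manipulates and is accepted exactly when $0<g\leq K$. It improves and is accepted exactly when $\rho<g\leq J^y$. This is \eqref{eq:windows}. The agents accepted without improving are those with $x\geq\theta-K$. They keep their labels, so they contribute $\E\,U(\theta-K)$. Each accepted improver contributes $u_+$, which gives \eqref{eq:shift}. A qualified agent is rejected exactly when $K<g\leq\rho$ or $g>J^1$. This gives $R$, and summing the payoff by initial label gives \eqref{eq:labels}. \qed

\subsubsection{Proof of Lemma~\ref{lem:window}}
Drop the index $y$, and let the window have length $2h$. By symmetry, its mass is a function $w(d)$ of the distance $d$ from its midpoint to $\mu$. For almost every $d>0$,
\[
w'(d)=G(\mu+d+h)-G(\mu+|d-h|)\leq0 .
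\]
If $0<w(d)<1$, then $\mu+|d-h|<\xu$, and the inequality is strict. Finally, the translation decreases $d$, preserves it, or increases it according as $S<2\mu$, $S=2\mu$, or $S>2\mu$. \qed

\subsection{Proofs for Section~\ref{sec:firm}}\label{app:firm}

\subsubsection{Proof of Lemma~\ref{lem:nonstrategic}}
We have $U'=u_-(1-\alpha)G^0-u_+\alpha G^1$, with right limits taken at any jumps. This is positive on $(\xl^0,\xl^1)$, negative on $(\xu^0,\xu^1)$, and zero outside $[\xl^0,\xu^1]$. On the overlap, $U'/G^0$ is strictly decreasing. Hence $U'$ passes from positive to negative at a single point of $[\xl^1,\xu^0]$. \qed

\subsubsection{Proof of Lemma~\ref{lem:bounds}}
In Type~1 the hypothesis gives $\beta>\rho$. Since $\tn>\mu^0$ and $b\leq\rho$, in both types we have
\begin{equation}\label{eq:tminus}
\sigma-\rho>\mu^0\qquad\text{and}\qquad \mu^0<t_--b\leq\tn .
\end{equation}

(a) Both $\Phi^0$ and $\Phi^1$ are nondecreasing for $\theta\leq\sigma$. Indeed, in Type~3 they vanish, and in Type~1 their windows have midpoints at most $\mu^0\leq\mu^y$, so Lemma~\ref{lem:window} applies. By \eqref{eq:shift}, it remains to consider $\E\,U(\theta-K)$.

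For $\theta<t_-$ we have $\theta-K<t_--K\leq\tn$, so $U(\theta-K)\leq U(t_--K)$. The inequality is strict on the event $\{t_--K>\mu^0\}$, which has positive probability by \eqref{eq:tminus}. Thus $\hat U(\theta)<\hat U(t_-)$.

Now let $\tn<\sigma$. If $b>0$, then $t_->\tn$ and we are done. If $b=0$, then $t_-=\tn$. Since $U$ is Lipschitz, $\E\,U(\theta-K)$ has right derivative $\E\,U'(\tn-K)$ at $\tn$. The integrand is nonnegative because $K>0$, and it is positive on the event above. So $\tn$ is not a maximizer either.

(b) Let $\theta\geq t_+$, so that $\theta-K\geq\theta-\rho\geq\xu^0\geq\tn$. In Type~3, the claim follows from \eqref{eq:shift}, because $U$ is nonincreasing beyond $\tn$.

In Type~1, on this range $P^0[\theta-K,\infty)=0$, and $\Phi^0(\theta)=1-\E\,F^0(\theta-J^0)$ is nonincreasing. By \eqref{eq:labels}, it suffices to show that $R(\theta)\geq R(t_+)$. We have $F^1(t_+-J^1)=0$, since $t_+-\beta<\mu^0<\xl^1$. So it is enough that, for fixed boosts,
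\[
P^1[\xu^0,t_+-K]\ \leq\ P^1[\theta-\rho,\theta-K]+F^1(\theta-J^1).
\]
This is trivial if $K=\rho$. Otherwise the two windows have the same positive length, and their midpoints sum to $S=\xu^0+\theta-K$. If $S\leq2\mu^1$, the first term on the right suffices, by Lemma~\ref{lem:window}. If $S>2\mu^1$, the second term suffices, because
\[
\theta-J^1>2\mu^1-\xu^0+b-\iota^1\geq t_+-b\geq t_+-K .
\]
The middle inequality is the hypothesis of (b). \qed

\subsection{Proofs for Section~\ref{sec:effects}}\label{app:effects}

\subsubsection{Proof of Proposition~\ref{prop:main}}
(i) In Type~1, adding (B) to $\tn\leq\xu^0$ gives $\tn\leq\mu^0+\beta/2<\sigma$. In both types, Lemma~\ref{lem:bounds} therefore yields
\[
\tn<\ts\qquad\text{and}\qquad t_-\leq\ts\leq t_+ .
\]
For the other parts, we fix the boosts, move the threshold from $\tn$ to $\ts$, apply Lemma~\ref{lem:window} to the windows in \eqref{eq:windows}, and take expectations.

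(ii) The midpoints of the manipulation windows sum to
\[
S=\tn+\ts-K\geq\tn+t_--\rho\geq2\mu^0 .
\]
The last step is (A) if $t_-=\tn+b$, and follows from \eqref{eq:tminus} if $t_-=\sigma$. So the $P^0$-mass never increases. By \eqref{eq:tminus}, the event $\{\ts-K>\mu^0\}$ has positive probability. On it, $S>2\mu^0$ and the new mass is less than $1$. The old mass is positive, since $\mu^0<\tn\leq\xu^0$. Hence the decrease is strict on this event.

(iii) We have $\tn<\mu^1$, and $\ts-K\leq t_+-b<\mu^1$ by (H4) or (H5). So the same sum satisfies $S<2\mu^1$. The old $P^1$-mass is less than $1$. The new one is positive, since $\ts>\xl^1$ and $\ts-K<\mu^1$. Hence the mass strictly increases.

(iv) By (B) and $\ts\leq t_+$, the midpoints of the improvement windows sum to
\[
S=\tn+(\ts-\rho)-J^y<(\xl^0+\beta)+\xu^0-\beta=2\mu^0\leq2\mu^y .
\]
The old mass is less than $1$, since $\tn-\rho<\xu^0$. So the mass strictly increases unless both masses are zero. The new window starts below $t_+-\beta<\mu^0$, so its mass is zero exactly when $\ts-\rho\leq\xl^y$. Under (H3), we have $\ts>\xl^1>\xl^0+m\geq\xl^0+\rho$, which excludes this for $y=0$. \qed

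\subsubsection{Proof of Corollary~\ref{cor:spread}}
By (H1), $\tn\geq\mu^0+b\geq\mu^0+(\rho-b)/2$, which is (A). In Type~1, put $L=\xu^0-\xl^0$. Since $\iota^0\leq\iota^1\leq\beta+b$, (H2) gives $L<\beta+b-\rho\leq\beta$, and (B) follows. By (H4),
\[
2(\mu^1-\xu^0+b)>2\beta-L+2b>\beta+b+\rho\geq\iota^1+\rho,
\]
which gives (C). \qed

\subsection{Proofs for Section~\ref{sec:examples}}\label{app:examples}

\subsubsection{Proof of Proposition~\ref{prop:examples}}
Assumption~\ref{as:boosts} can be read from Table~\ref{tab:examples}. In each row, the largest manipulation boost is less than $\beta$. At gaps up to $\beta$, improvement pays $1-C_I>0$, and manipulation pays more exactly when $g<r$. At larger gaps manipulation cannot succeed, and improvement is worthwhile up to $\iota^y$. So the response is of Type~1. For our densities, (H1)--(H5) read
\[
b\leq3,\qquad \iota^0-r>40,\qquad m<23,\qquad 20+r<\beta<83,\qquad m<63+b,
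\]
and every row satisfies them. Conditions (A), (B), (C) read
\[
\tn\geq100+(\rho-b)/2,\qquad \tn\leq80+\beta,\qquad \iota^1+\rho\leq126+2b .
\]
Since $103<\tn<120$, each row satisfies the two conditions not listed in its last column.

When $u_+=u_-=1$, differentiating \eqref{eq:labels} gives
\begin{equation}\label{eq:derivative}
\hat U'(\theta)=-\alpha R'(\theta)+(1-\alpha)\big(G^0(\theta-\rho)+\E\,G^0(\theta-K)-\E\,G^0(\theta-J^0)\big).
\end{equation}
For $\theta\leq183$, we also have $R'(\theta)\geq\E\big(G^1(\theta-K)-G^1(\theta-\rho)\big)$, and this integrand is nonnegative.

\paragraph{Example 1.} Since $G^0(119)=G^1(119)=1/400$, we have $\tn=119$. Also $t_-=111.5$ and $t_+=121$. Let $\theta\in[119,121]$. The two positive terms in the bracket of \eqref{eq:derivative} are each at most $G^0(118)=1/200$, whereas
\[
\E\,G^0(\theta-J^0)\geq\frac1{25}\int_{22}^{42}G^0(\theta-j)\,\mathrm{d}j\geq\frac{F^0(97)}{25}=\frac{289}{20000}>\frac1{100}.
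\]
So $\hat U'<0$ on $[119,121]$. By Lemma~\ref{lem:bounds}, every maximizer lies in $[111.5,119)$, and (i) is reversed.

For $\theta\in[111.5,119]$, the manipulation windows lie in $[110.5,119]$, where $G^0$ strictly decreases and $G^1$ strictly increases. So $\Psi^0$ strictly decreases on this range, while $\Psi^1$ and $\Phi^1(\theta)=F^1(\theta-1)$ strictly increase. This reverses the other three inequalities.

\paragraph{Example 2.} The following covers both the Type~1 version, with $\rho=17$ and $\E K=13.8$, and the modified version, with $\rho=21$ and $\E K=16$. The latter is of Type~3 because improvement gives the same boost at a higher cost.

Let $\theta\in[106,t_+]$. With probability $1/40$ we have $K\leq2$, and then $G^1(\theta-K)-G^1(\theta-\rho)\geq1/6400$. Since $G^0\leq1/20$, equation \eqref{eq:derivative} gives
\[
\hat U'(\theta)\leq-\frac{\alpha}{256000}+10^{-6}<0 .
\]
By Lemma~\ref{lem:bounds}, every maximizer satisfies $103<\tn<\ts\leq106$. For $t\in[3,6]$,
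\[
(\Psi^0)'(100+t)=G^0(100+t)-\E\,G^0(100+t-K)=\frac{\E|K-t|-t}{400}\geq\frac{\E K-12}{400}>0 .
\]
So (ii) is reversed. In the Type~1 version, $\ts-\rho<103$, so $\Phi^1$ vanishes at both thresholds.

\paragraph{Example 3.} By \eqref{eq:labels},
\[
\hat U(\theta)-\alpha=-\alpha R(\theta)+10^{-5}D(\theta),\qquad
D(\theta):=\Phi^0(\theta)-10\,\E\,P^0[\theta-K,\infty)\leq1 .
\]
If $\theta\leq111$, then $D(\theta)\leq1-10\,P^0[110,120]=-1/4$, so $\hat U(\theta)<\alpha$. If $111\leq\theta\leq174$, the event $\{K\leq2\}$ gives $R(\theta)\geq\frac1{10}P^1[105,109]=1/4000$, and again $\hat U(\theta)<\alpha$.

If $\theta\geq174$, then $D(\theta)=0$. On this range, the term $\E\,P^1[\theta-6,\theta-K]$ of $R$ vanishes exactly when $\theta\geq269$. The term $\E\,F^1(\theta-J^1)$ vanishes exactly when $\theta\leq103+166=269$. So $269$ is the unique maximizer. We have $\Psi^1(269)=\Phi^0(269)=0$, while both quantities are positive at $\tn\in(103,120)$. \qed

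\end{document}
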